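\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb R}
\renewcommand{\theenumi}{\roman{enumi}}
\renewcommand{\labelenumi}{(\theenumi)}

\begin{document}

\title{Free R-WAPG with Backtracking: the Worst-Case Rate of Gradient Descent, Attained on Quadratics in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Free R-WAPG is a parameter-free accelerated proximal gradient method of Li and Wang, who left its convergence rate open.
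We determine its worst-case order when the line search starts from the prescribed value $1$ and the smoothness constant is $L\ge1.34$.
The best of the first $N$ iterates has worst-case gap $\Theta(L\|x_0-x^*\|^2/N)$, and the worst-case linear factor under $\mu$-strong convexity is $1-\Theta(\mu/L)$.
These are the rates of gradient descent.
For large $N$ and $L/\mu$, the lower bounds are attained by unconstrained quadratics in two variables, for an open set of starting points.
On them the line search accepts, forever, a step slightly too long for Nesterov's momentum, and the resulting oscillation keeps the estimate of $\mu$ far too large.
In dimension $O(N)$ we extend the $\Omega(1/N)$ bound to a class of methods with the same line search.
It covers capped estimates of $\mu$ that never fall below a fixed fraction of the smallest curvature guessed initially or observed since.
\end{abstract}

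\section{Introduction}

\subsection{Motivations}

Nesterov's acceleration needs two constants, the smoothness $L$ and the strong convexity $\mu$.
Li and Wang \cite[Algorithm 1]{LW} estimate both during the run.
Their method, Free R-WAPG, finds $L$ by backtracking, and finds $\mu$ by averaging the curvatures of $f$ between consecutive iterates.
It is competitive with FISTA variants in their experiments, and they ask for its rate \cite[Section 8]{LW}.

Each estimate looks harmless. Backtracking costs FISTA only a constant factor, and every observed curvature is at least $\mu$.
The trouble is their interaction.
With step $1$ and momentum $\theta$, a quadratic mode of curvature $L$ is stable only if $L\le(2+2\theta)/(1+2\theta)$, and this threshold tends to $4/3$ as $\theta\to1$.
The line search only sees the curvature along the whole gradient, so it can accept the step $1$ when $L>4/3$.
The mode then grows as soon as the momentum is large. Its growth raises the estimate of $\mu$, which lowers the momentum again.

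For illustration, take $f(u,w)=-u+\frac34w^2$, a model of a long flat valley.
In the notation of Definition \ref{def:alg}, the recursion has the exact solution
\begin{equation}\label{eq:orbit}
y_k=\big(2k,\,(-1)^k\sqrt2/5\big),\qquad L_k=1,\quad \mu_k=1/9,\quad\alpha_k=1/3,\quad\theta_k=1/2 .
\end{equation}
Every line search test passes, and the method moves only twice as fast as gradient descent.
This orbit is not a counterexample, since it ignores the prescribed initialization and $f$ has no minimizer.
Our main task is to prove that the actual algorithm is caught by the same mechanism.

\subsection{Prior works}

Backtracking preserves acceleration when the momentum is chosen for a known value of $\mu\ge0$; see Beck and Teboulle \cite{BT} and Calatroni and Chambolle \cite{CC}.
Momentum driven by local curvature appears as a heuristic in Malitsky and Mishchenko \cite{MM}.
It also drives NAG-free of Cavalcanti, Lessard and Wilson \cite{CLW}.
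Given a valid bound on $L$, they prove the rate of gradient descent globally, and acceleration locally under further assumptions.
Barr\'e, Taylor and d'Aspremont \cite{BTA} show that any momentum in $[0,1]$ retains the rate of gradient descent on smooth strongly convex problems with known $L$.

The recent methods of Benedetti et al.\ \cite{SCAA} and Kuruzov et al.\ \cite{ELE} accelerate globally without knowing $\mu$. Both also monitor the decrease of the objective.
The potential in our Section \ref{sec:upper} is a shifted form of the one in \cite[Theorem 1]{SCAA}, where the estimates are nonincreasing and the step is fixed and valid.

On the negative side, Kuruzov, Dorofeev and Gasnikov \cite{KDG} prove by interpolation that sequential subspace optimization is not uniformly accelerated.
The survey \cite{Survey} reports that a scheme which keeps doubling its estimate of $\mu$ loses acceleration on some quadratics.
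The stability threshold above is standard; see Cohen et al.\ \cite{Cohen}.
Damian, Nichani and Lee \cite{DNL} explain how oscillations can hold gradient descent at the edge of stability on nonquadratic losses. There the Hessian changes, whereas here the momentum does.
We know of no published rate for Free R-WAPG.

\subsection{Contributions of this paper}

Put $R=\|x_0-x^*\|$. We consider Free R-WAPG both as printed and with the safeguard $\mu_k\le L_k/2$ suggested in \cite[Section 7]{LW}.

\textbf{Main results.}
\begin{enumerate}
\item On $f(u,w)=\frac\mu2u^2+\frac L2w^2$ with $1.338\le L\le1.34$ and $0<\mu\le10^{-10}$, and for a cone of starting points, both versions accept the step $1$ forever and keep $\alpha_k\ge1/1275$.
This gives the lower bounds $\Omega(LR^2/N)$ and $(1-O(\mu/L))^k$ (Theorem \ref{thm:lock} and Corollary \ref{cor:lower}).
\item On every convex composite problem, both versions satisfy matching bounds with $\bar L=\max(1,2L)$ in place of $L$ (Theorem \ref{thm:upper}).
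The $O(1/N)$ bound concerns the best iterate in general, and the last iterate for the safeguarded version.
\item With this line search and the estimate capped at $L_k$, acceleration is not restored by another averaging weight, a running minimum, or a fixed deflation of the estimate (Theorem \ref{thm:general}).
Here the dimension is $2N+4$ and the constants depend on the rule.
\end{enumerate}
All lower bounds use an accepted value $L_k$ below the true $L$. They say nothing about runs that are handed a valid smoothness constant.

\textbf{Organization.}
Section \ref{sec:prelim} states the method.
Section \ref{sec:step} gives stepwise estimates on the quadratic, and Section \ref{sec:lower} turns them into lower bounds.
Section \ref{sec:upper} proves the upper bounds.
Section \ref{sec:general} treats other estimators, and Section \ref{sec:disc} discusses what remains.

\section{Preliminaries}\label{sec:prelim}

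\begin{assumption}[composite problem]\label{ass:main}
$F=f+g$ has a minimizer $x^*$. The function $f:\RR^n\to\RR$ is $L$-smooth and $\mu$-strongly convex with $\mu\ge0$, and $g$ is proper, closed and convex.
\end{assumption}

We write $F^*=F(x^*)$ and $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$.

\begin{definition}[Free R-WAPG]\label{def:alg}
Start from $y_0=x_0$, $L_{-1}=1$, $\mu_0=1/2$ and $\alpha_0=1$.
For $k\ge0$, let $L_k$ be the first of $L_{k-1},2L_{k-1},4L_{k-1},\dots$ for which
$x_{k+1}=\operatorname{prox}_{g/L_k}(y_k-\nabla f(y_k)/L_k)$ passes the test
\begin{equation}\label{eq:test}
D_f(x_{k+1},y_k)\le\tfrac{L_k}2\|x_{k+1}-y_k\|^2 .
\end{equation}
Put $q_k=\mu_k/L_k$, and define $\alpha_{k+1}>0$ and the remaining quantities by
\begin{gather}
\alpha_{k+1}^2=(1-\alpha_{k+1})\alpha_k^2+q_k\alpha_{k+1},\qquad
\theta_{k+1}=\frac{\alpha_k(1-\alpha_k)}{\alpha_k^2+\alpha_{k+1}},\label{eq:alpha}\\
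y_{k+1}=x_{k+1}+\theta_{k+1}(x_{k+1}-x_k),\notag\\
c_{k+1}=\frac{2D_f(y_{k+1},y_k)}{\|y_{k+1}-y_k\|^2},\qquad
\mu_{k+1}=\frac{\mu_k+c_{k+1}}2 .\notag
\end{gather}
If $y_{k+1}=y_k$, set $c_{k+1}=\mu_k$.
The \emph{safeguarded} version replaces $\mu_k$ by $\min(\mu_k,L_k/2)$ before forming $q_k$.
\end{definition}

This is \cite[Algorithm 1]{LW} with the in-place updates indexed. Note that $\theta_1=0$ and $L_k\le\bar L:=\max(1,2L)$. Throughout,
\[
t_k:=1/\alpha_k,\qquad U_k:=q_kt_k^2 .
\]

\begin{lemma}[the momentum sequence]\label{lem:seq}
Write $t=t_k$ and $t'=t_{k+1}$.
\begin{enumerate}
\item We have $t'^2-t^2=(1-U_k)t'$ and $\theta_{k+1}=t'(t-1)/(t^2+t')$.
\item We have $t+\frac12(1-U_k)\le t'\le t+\frac12+\frac1{8t}$.
\item If $\alpha_k\le1$ and $q_k\le1$, then $\alpha_{k+1}\le1$, $\alpha_{k+1}^2\ge\min(\alpha_k^2,q_k)$ and $0\le\theta_{k+1}\le1-\alpha_k$.
On this range $\alpha_{k+1}$ is nondecreasing in $\alpha_k$ and in $q_k$.
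\end{enumerate}
\end{lemma}
\begin{proof}
Item (i) restates \eqref{eq:alpha}.
It gives $t'-t=(1-U_k)t'/(t+t')$, where $t'/(t+t')\ge1/2$ exactly when $U_k\le1$.
It also gives $t'\le\frac12+\sqrt{t^2+1/4}$. This proves (ii).

For (iii), the polynomial $a^2-q_ka-(1-a)\alpha_k^2$ is negative at $a=0$ and nonnegative at $a=1$. On $[0,1]$ it is nonincreasing in $q_k$ and $\alpha_k$.
Hence $\alpha_{k+1}\le1$, monotonicity holds, and $\alpha_{k+1}^2$ is a convex combination of $\alpha_k^2$ and $q_k$.
Finally, $\theta_{k+1}\le1-\alpha_k$ follows from $t'(t-1)\le(t+1)(t-1)\le t^2$.
\end{proof}

The next inequality is standard; compare \cite[Theorem 2.3]{LW}. It uses smoothness only through the test.

\begin{lemma}[proximal inequality]\label{lem:prox}
For all $z$,
\[
F(x_{k+1})+\tfrac{L_k}2\|x_{k+1}-z\|^2\le F(z)+\tfrac{L_k-\mu}2\|y_k-z\|^2 .
\]
\end{lemma}
\begin{proof}
The point $x_{k+1}$ minimizes the $L_k$-strongly convex function $z\mapsto F(z)-D_f(z,y_k)+\frac{L_k}2\|z-y_k\|^2$.
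By \eqref{eq:test} the minimum is at least $F(x_{k+1})$. Now use $D_f(z,y_k)\ge\frac\mu2\|z-y_k\|^2$.
\end{proof}

\section{Stepwise estimates on a quadratic}\label{sec:step}

In this section and the next we run either version of the method on the following problem. It has one stiff coordinate $w$ and a flat block $u$, which may be one-dimensional.

\begin{assumption}[the hard quadratic]\label{ass:quad}
Let $g=0$ and
\[
f(u,w)=\tfrac12\langle u,Au\rangle+\tfrac L2w^2,\qquad 1.338\le L\le1.34,
\]
where $A$ is diagonal with entries in $[0,10^{-10}]$.
The starting point $x_0=(u_0,w_0)$ satisfies $0<\|Au_0\|/10\le|w_0|\le\|Au_0\|$.
\end{assumption}

By symmetry let $w_0>0$. Write $y_k=(u_k,(-1)^k\eta_k)$ and
\[
\gamma_k=\|Au_k\|,\qquad d_k=\|u_k-u_{k-1}\|,\qquad\sigma_k=\eta_k+\eta_{k-1}.
\]
Thus $\eta_k$ is the amplitude of the oscillation and $\gamma_k$ is the slope along the valley. Define
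\[
s=L-1,\qquad\rho=s+\sqrt{sL},\qquad\varepsilon=2\ln\rho,\qquad T=25.5/\varepsilon .
\]
Then $\rho^2=s(2\rho+1)$ and $1.0104\le\rho\le1.015$. Consequently
\[
0.02\le\varepsilon\le0.03,\qquad 850\le T\le1275,\qquad 1/3\le s/\rho\le0.335 .
\]
We will prove by induction on $k$ the two bounds
\begin{equation}\tag{B$_k$}\label{eq:B}
t_k\le T,\qquad\eta_k\le1.279\,\gamma_k .
\end{equation}
They hold for $k=0$. The first limits the momentum, and the second keeps the line search inactive.

\begin{lemma}[one step under the induction hypothesis]\label{lem:step}
Suppose that \eqref{eq:B} holds for all $k<N$.
\begin{enumerate}
\item For $k<N$ we have $L_k=1$, $\mu_k\le1$, $t_{k+1}\ge1$ and $\theta_{k+1}\in[0,1]$. Moreover,
\begin{equation}\label{eq:fast}
\eta_{k+1}=s(\eta_k+\theta_{k+1}\sigma_k),\qquad\sigma_{k+1}=L\eta_k+s\theta_{k+1}\sigma_k ,
\end{equation}
where the terms in $\sigma_0$ are absent.
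\item For $1\le k\le N$, a coordinate of $u_{k-1}$ with eigenvalue $\lambda$ is multiplied in $u_k$ by a number in $[1-640\lambda,1]$. Furthermore,
\[
(1-10^{-7})\gamma_{k-1}\le\gamma_k\le\gamma_{k-1},\qquad
\max\{1+\theta_k,\,t_k/2\}\le d_k/\gamma_k\le(t_k+3)/2 .
\]
\item For $1\le k<N$ we have $\sigma_k\le2.56\gamma_k$, $U_k\le36$, $t_{k+1}\ge t_k-17.5$ and
\begin{equation}\label{eq:c}
0\le c_k-\frac{L\sigma_k^2}{d_k^2+\sigma_k^2}\le10^{-10},\qquad
c_kt_k^2\le0.001+5.36\,\frac{\sigma_k^2}{\gamma_k^2}.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
We prove (i) and (ii) together by induction. Let $k<N$, and suppose that $L_{k-1}=1$, $\mu_k\le1$ and $t_k\ge1$.

\emph{The test.}
With $H=\nabla^2f$, the step $1$ is accepted if $\langle\nabla f(y_k),(H-I)\nabla f(y_k)\rangle\le0$.
It suffices that $sL^2\eta_k^2\le(1-10^{-10})\gamma_k^2$, which holds because $0.34\cdot1.34^2\cdot1.279^2<0.999$.
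Hence $L_k=1$ and
\[
y_{k+1}=(I-H)\big(y_k+\theta_{k+1}(y_k-y_{k-1})\big).
\]
This gives \eqref{eq:fast}. Lemma \ref{lem:seq}(iii) gives the bounds on $t_{k+1}$ and $\theta_{k+1}$.

\emph{The flat block.}
Let $p_k$ be a coordinate of $u_k$ with eigenvalue $\lambda$. Define
\[
r_0=1,\qquad\hat r_{k+1}=1+(1-\lambda)\theta_{k+1}r_k,\qquad r_{k+1}=\hat r_{k+1}/(1-\lambda\hat r_{k+1}).
\]
The recursion for $y_k$ reads $p_{k+1}=(1-\lambda\hat r_{k+1})p_k$ and $p_k-p_{k+1}=r_{k+1}\lambda p_{k+1}$.
We show that the bounds $\max(1,t_k/2)\le r_k\le(t_k+3)/2$ propagate.
Write $t,t',\theta$ for $t_k,t_{k+1},\theta_{k+1}$. Then $\hat r_{k+1}\le640$, so
\[
1+\theta r_k\le r_{k+1}\le1+\theta r_k+2\lambda\cdot640^2\le1+\theta r_k+10^{-4}.
\]
Direct computation gives
\begin{align*}
1+\frac{\theta t}2-\frac{t'}2&=\frac{2t^2+2t'-tt'-t'^2}{2(t^2+t')}\ge\frac{t^2-t'(t-1)}{2(t^2+t')}\ge0,\\
\frac{t'+3}2-1-\frac{\theta(t+3)}2&=\frac{(t-t')^2+4t'}{2(t^2+t')}\ge\frac1{3t}>10^{-4}.
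\end{align*}
The first line uses $t'^2\le t^2+t'$ and $t'\le t+1$.
In the second, the numerator is at least $\max(4,4t-4)\ge2t$, and the denominator is at most $6t^2$.
The bounds on $r_{k+1}$ follow. Summing squares over the coordinates gives (ii) at $k+1$.

\emph{The estimate.}
Since $c_{k+1}$ is the Rayleigh quotient of $H$ at $y_{k+1}-y_k$, the first part of \eqref{eq:c} holds at $k+1$.
For $k\ge1$ we have $\sigma_k\le1.279(\gamma_k+\gamma_{k-1})\le2.56\gamma_k$. By \eqref{eq:fast},
\[
\sigma_{k+1}\le1.714(1+\theta_{k+1})\gamma_{k+1}\le1.714\,d_{k+1}.
\]
Thus $c_{k+1}<1$ and $\mu_{k+1}\le1$, which closes the induction.

For the rest of (iii), the second part of \eqref{eq:c} follows from $d_k\ge\gamma_kt_k/2$ and $t_k\le T$.
It gives $c_kt_k^2\le36$.
By Lemma \ref{lem:seq}(iii), $\mu_{k-1}t_k^2\le\max(1,U_{k-1})$. Therefore
\[
U_k\le\tfrac12\max(1,U_{k-1})+18,
\]
and $U_k\le36$ by induction. Lemma \ref{lem:seq}(ii) then gives $t_{k+1}\ge t_k-17.5$.
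\end{proof}

The next lemma bounds the growth of the oscillation from both sides. It is where $L>4/3$, that is $\rho>1$, matters.

\begin{lemma}[growth of the oscillation]\label{lem:growth}
Suppose that \eqref{eq:B} holds for all $k<N$. Put
\[
W_k=\frac{\eta_k\sigma_k}{t_k\gamma_k^2},\qquad Z_k=\eta_k+\frac s\rho\,\eta_{k-1}.
\]
Then for $1\le k<N$ we have $\eta_{k+1}\ge\eta_k/3$, $\sigma_{k+1}\ge\sigma_k/3$, $\eta_k\ge\sigma_k/4$ and
\begin{equation}\label{eq:WZ}
W_{k+1}\ge e^{\varepsilon}\,\frac{t_k-4/3}{t_k+2/3}\,W_k,\qquad Z_{k+1}\le\rho Z_k .
\end{equation}
\end{lemma}
\begin{proof}
The first three claims follow from $\eta_{j+1}\ge s\eta_j\ge\eta_j/3$.
By \eqref{eq:fast} and the inequality of arithmetic and geometric means,
\[
\eta_{k+1}\sigma_{k+1}\ge s\big(s+L+2\sqrt{sL}\big)\theta_{k+1}\eta_k\sigma_k=e^\varepsilon\theta_{k+1}\eta_k\sigma_k .
\]
Also $\gamma_{k+1}\le\gamma_k$. With $t=t_k$, the bound $t_{k+1}\le t+2/3$ gives
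\[
\frac{\theta_{k+1}t}{t_{k+1}}\ge\frac{t(t-1)}{t^2+t+2/3}\ge\frac{t-4/3}{t+2/3}.
\]
This proves the bound on $W$.
Finally, $\theta_{k+1}\le1$ gives $Z_{k+1}\le(2s+s/\rho)\eta_k+s\eta_{k-1}=\rho Z_k$.
\end{proof}

\section{Free R-WAPG and its lower bounds}\label{sec:lower}

Two propositions close the induction.
The first says that the oscillation never becomes very small, so a long period of large momentum would make it too large.

\begin{proposition}[the momentum stays bounded]\label{prop:A}
If \eqref{eq:B} holds for all $k<N$, then $t_N\le T$.
\end{proposition}
\begin{proof}
\emph{Step 1: a floor for $W$.} We claim that
\begin{equation}\label{eq:floor}
W_k\ge e^{-10.8}\,\varepsilon^6/T\qquad(1\le k<N).
\end{equation}
Call an index $i$ \emph{loud} if $\sigma_i>\gamma_i/9$. The index $1$ is loud because $\sigma_1=L\eta_0$.
Let $m\le k$ be the last loud index.
Then $\eta_m\sigma_m\ge\gamma_m^2/324$, and this product loses at most a factor $9$ per step. Hence
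\begin{equation}\label{eq:first3}
W_{m+j}\ge1/(4\cdot9^5\,T)\qquad(0\le j\le\min(3,k-m)).
\end{equation}
This proves \eqref{eq:floor} if $k\le m+3$, so assume $k>m+3$.

We have $\sigma_m\le3\sigma_{m+1}\le\gamma_m/3$.
Since $d_i\ge\gamma_i$, \eqref{eq:c} gives $c_m\le0.15$ and $c_{m+1}\le0.017$. Thus
\[
\mu_{m+1}\le\tfrac14\mu_{m-1}+\tfrac14c_m+\tfrac12c_{m+1}\le1/3 .
\]
For $m<i\le k$, \eqref{eq:c} also gives $c_it_i^2\le2/27$. We deduce by induction that
\begin{equation}\label{eq:super}
t_{m+j}\ge\frac{j+2}3,\qquad\mu_{m+j}\le\frac3{(j+2)^2}\qquad(1\le j\le k-m).
\end{equation}
The case $j=1$ is known. If $t$ and $\mu$ equal the two bounds in \eqref{eq:super}, then $U=1/3$.
So Lemma \ref{lem:seq}(ii) and the monotonicity in (iii) give $t_{m+j+1}\ge(j+3)/3$. Then
\[
\mu_{m+j+1}\le\frac3{2(j+2)^2}+\frac1{3(j+3)^2}\le\frac3{(j+3)^2}.
\]

By \eqref{eq:WZ} and \eqref{eq:super}, $W_{m+j+1}\ge e^\varepsilon\frac{j-2}{j+4}W_{m+j}$ for $3\le j<k-m$.
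With $i=k-m-3$, this yields
\[
W_k\ge e^{\varepsilon i}\binom{i+6}6^{-1}W_{m+3}.
\]
Now
\[
e^{-\varepsilon i}\binom{i+6}6\le\frac{e^{-\varepsilon i}(i+3.5)^6}{720}\le\frac{e^{3.5\varepsilon}}{720}\Big(\frac6{e\varepsilon}\Big)^6\le\frac1{5\varepsilon^6}.
\]
Together with \eqref{eq:first3} and $4\cdot9^5/5<e^{10.8}$, this proves \eqref{eq:floor}.

\emph{Step 2: growth.} Suppose that $t_N>T$.
Then $t_{N-1}>T-1$, so $W_{N-1}\le1.279\cdot2.56/(T-1)\le3.3/T$. By \eqref{eq:floor},
\begin{equation}\label{eq:budget}
\ln(W_{N-1}/W_k)\le10.8+1.2+6\ln50\le35.5\qquad(1\le k<N).
\end{equation}
Let $m$ now be the smallest index such that $t_k\ge2/\varepsilon+2$ for all $m\le k<N$.
Then $m\ge1$ and $t_m\le2/\varepsilon+3$.
The function $\psi(t)=\varepsilon t-2\ln(t-2)$ is convex and nondecreasing on $[2/\varepsilon+2,\infty)$.
For $m\le k<N-1$ we have $t_k\ge68$, hence $t_{k+1}\le t_k+0.502$. By \eqref{eq:WZ},
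\[
\psi(t_{k+1})-\psi(t_k)\le0.502\,\psi'(t_k+0.502)\le0.502\Big(\varepsilon-\frac2{t_k-4/3}\Big)\le0.502\ln\frac{W_{k+1}}{W_k}.
\]
Summing and using \eqref{eq:budget},
\[
17.9>0.502\cdot35.5\ge\psi(T-1)-\psi(2/\varepsilon+3)\ge\varepsilon(T-4)-2-2\ln12.75>18.2 .
\]
This is a contradiction.
\end{proof}

The second proposition says that the estimator reacts to the oscillation before the line search does.
We argue backwards from a first violation.

\begin{proposition}[the line search stays inactive]\label{prop:B}
If \eqref{eq:B} holds for all $k<N$, then $\eta_N\le1.279\gamma_N$.
\end{proposition}
\begin{proof}
Suppose not. Then $N\ge2$, because $\eta_1=s\eta_0$.
Scaling $x_0$ does not change the momentum, so assume $\gamma_N=1$. Then $\gamma_k\le1.0001$ for $N-200\le k\le N$.

\emph{Step 1: the last momentum is large.}
We have
\[
1.279<\eta_N=s\big((1+\theta_N)\eta_{N-1}+\theta_N\eta_{N-2}\big),\qquad\eta_{N-1},\eta_{N-2}\le1.279(1+10^{-6}).
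\]
Since $1/s=2e^{-\varepsilon/2}+e^{-\varepsilon}\ge3-2\varepsilon+0.7\varepsilon^2$, it follows that $\theta_N\ge1-\varepsilon$.
It also follows that
\begin{equation}\label{eq:Zlow}
Z_{N-1}\ge\tfrac12(2\eta_{N-1}+\eta_{N-2})-\tfrac16\eta_{N-2}\ge\frac{1.279}{0.68}-\frac{1.28}6>1.667 .
\end{equation}
Put $\alpha=\alpha_{N-1}$ and $\xi=\alpha_N/\alpha$. By \eqref{eq:alpha},
$\theta_N=(1-\alpha)/(\alpha+\xi)$ and $\xi-1/\xi=\alpha(U_{N-1}-1)$. Therefore
\[
\alpha(U_{N-1}-1)\le2(\xi-1)\le\frac{2\varepsilon}{1-\varepsilon}-4\alpha,
\]
which gives
\begin{equation}\label{eq:tU}
t_{N-1}\ge0.485\,(U_{N-1}+3)/\varepsilon\ge16\,(U_{N-1}+3).
\end{equation}

\emph{Step 2: the estimator has seen the oscillation.}
Let $k=N-1-i\ge0$ with $0\le i\le150$, and suppose that $t_k\ge48$. We claim that
\begin{equation}\label{eq:resp}
U_k\ge31\,e^{-\varepsilon i}\Big(\frac{t_k}{t_k+27}\Big)^2 .
\end{equation}
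Since $t$ grows by at most $1$ per step, $k\ge47$.
For $0\le j\le6$ we have $42\le t_{k-j}\le t_k+17.5j$.
Thus $\mu_{k-j}\le36/42^2$, and the safeguard is inactive at these indices.
Consequently $\mu_k\ge\sum_{j=0}^62^{-j-1}c_{k-j}$. By Lemma \ref{lem:step},
\[
c_{k-j}\ge\frac{4L\sigma_{k-j}^2}{1.001\,B_j},\qquad B_j:=(t_k+3+17.5j)^2+27 .
\]
Moreover, $\sum_{j\ge0}2^{-j-1}B_j=(t_k+20.5)^2+639.5\le(t_k+27)^2$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
\mu_k\ge\frac{4LS^2}{1.001\,(t_k+27)^2},\qquad S:=\sum_{j=0}^62^{-j-1}\sigma_{k-j}.
\end{equation}
The coefficients of $\eta_k,\dots,\eta_{k-7}$ in $S$ are
$\frac12,\frac34,\frac38,\frac3{16},\frac3{32},\frac3{64},\frac3{128},\frac1{128}$. Let
\[
(\pi_0,\dots,\pi_6)=(0.5,\ 0.58,\ 0.18,\ 0.125,\ 0.05,\ 0.03,\ 0.01).
\]
Comparing coefficients, with $s/\rho\le0.335$, shows that $S\ge\sum_j\pi_jZ_{k-j}$.
By \eqref{eq:WZ}, $Z_{k-j}\ge\rho^{-j}Z_k\ge(1-0.015j)Z_k$. With \eqref{eq:Zlow} we obtain
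\[
S\ge1.449\,Z_k\ge2.415\,e^{-\varepsilon i/2}.
\]
Since $4\cdot1.338\cdot2.415^2/1.001>31$, \eqref{eq:CS} proves \eqref{eq:resp}.

\emph{Step 3: going backwards.}
Apply \eqref{eq:tU} and \eqref{eq:resp} with $i=0$ alternately, starting from $U_{N-1}\ge0$:
\[
t_{N-1}\ge48,\quad U_{N-1}\ge12.6,\quad t_{N-1}\ge249,\quad U_{N-1}\ge25.2,\quad t_{N-1}\ge450,\quad U_{N-1}\ge27.5 .
\]
Hence $t_{N-1}\ge14.79/\varepsilon\ge490$, and in particular $N\ge490$.

Let $I=\lfloor3/\varepsilon\rfloor\le150$, and take $k=N-1-i$ for $i=1,\dots,I$ in turn.
If $t_{k+1}\ge490$, then $t_k\ge450$, so \eqref{eq:resp} gives $U_k\ge27.5e^{-\varepsilon i}>1$.
By Lemma \ref{lem:seq}(i) and $t_k\le t_{k+1}+17.5$,
\[
t_k-t_{k+1}=\frac{t_{k+1}}{t_k+t_{k+1}}(U_k-1)\ge0.49\,(27.5e^{-\varepsilon i}-1)>0 .
\]
Thus $t_k\ge490$ and the argument continues.
Since $\sum_{i=1}^Ie^{-\varepsilon i}\ge(e^{-\varepsilon}-e^{-3})/\varepsilon\ge0.92/\varepsilon$, we arrive at
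\[
\varepsilon\,t_{N-1-I}\ge14.79+0.49\,(27.5\cdot0.92-3)>25.7>\varepsilon T .
\]
This contradicts the hypothesis.
\end{proof}

We can now state the main theorem.

\begin{theorem}[Free R-WAPG is trapped]\label{thm:lock}
Under Assumption \ref{ass:quad}, Free R-WAPG, with or without the safeguard, satisfies for all $k\ge0$
\[
L_k=1,\qquad\alpha_k\ge\frac1{1275},\qquad
f(x_k)\ge\tfrac12\big\langle u_0,\,A(I-640A)^{2k}u_0\big\rangle .
\]
Moreover, $\limsup_k\mu_k\ge1275^{-2}$, however small the eigenvalues of $A$ are.
\end{theorem}
\begin{proof}
Propositions \ref{prop:A} and \ref{prop:B} give \eqref{eq:B} for all $k$.
For $k\ge1$ the flat block of $x_k$ is $(I-A)u_{k-1}$, so the first three claims follow from Lemma \ref{lem:step}.
If $\limsup\mu_k<T^{-2}$, then $\limsup U_k<1$. Lemma \ref{lem:seq}(ii) would then force $t_k\to\infty$, a contradiction.
\end{proof}

\begin{corollary}[lower bounds in the plane]\label{cor:lower}
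Let $j\ge0$ be an integer and $L=1.34\cdot2^j$.
Run either version from $x_0=(1,\lambda)$ on $f(u,w)=2^j\big(\frac\lambda2u^2+\frac{1.34}2w^2\big)$, whose condition number is $\kappa=1.34/\lambda$.
\begin{enumerate}
\item If $0<\lambda\le10^{-10}$, then $f(x_k)\ge0.99\,(1-860/\kappa)^{2k}f(x_0)$ for all $k$.
\item If $N\ge10^7$ and $\lambda=1/(1280N)$, then $\min_{k\le N}f(x_k)\ge L\|x_0\|^2/(14000N)$.
\end{enumerate}
\end{corollary}
\begin{proof}
For $j=0$, Theorem \ref{thm:lock} gives $f(x_k)\ge\frac\lambda2(1-640\lambda)^{2k}$.
Item (i) follows at once, and (ii) follows from $(1-\frac1{2N})^{2N}\ge\frac14$.

For $j\ge1$, the Rayleigh quotient of $\nabla^2f$ at $\nabla f(x_0)$ lies in $(2^{j-1},2^j)$. The first line search therefore returns $L_0=2^j$.
After division by $2^j$, the run is the one analyzed above with $\mu_0=2^{-j-1}$.
The proofs used only $0\le\mu_0\le1/2$.
\end{proof}

\begin{remark}
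The proof of Theorem \ref{thm:lock} applies unchanged to a diagonal operator on $\ell^2$.
Take eigenvalues $10^{-10}2^{-i}$ and $u_0=(1/i)_{i\ge1}$, and keep only the coordinate $i=\lceil\log_2k\rceil$ in the bound.
This gives one fixed quadratic with $f(x_k)\ge c/(k\ln^2k)$ for some $c>0$ and all $k\ge2$.
\end{remark}

\section{Matching upper bounds}\label{sec:upper}

The convergence result of \cite{LW} needs a true lower bound on the curvature, whereas $\mu_k$ may greatly exceed $\mu$.
Without the safeguard one may even have $\mu_k>L_k$, and then the momentum turns negative.
The following theorem covers all these cases.

\begin{theorem}[Free R-WAPG convergence]\label{thm:upper}
Under Assumption \ref{ass:main}, let $R=\|x_0-x^*\|$ and $N\ge1$. Both versions satisfy
\begin{enumerate}
\item $\min_{1\le k\le N}F(x_k)-F^*\le\bar LR^2/N$;
\item $F(x_N)-F^*\le\frac12\bar LR^2\big(1-\mu/(2\bar L)\big)^{N/2}$.
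\end{enumerate}
The safeguarded version also satisfies
\begin{enumerate}\setcounter{enumi}{2}
\item $F(x_N)-F^*\le\bar LR^2/(2N)$.
\end{enumerate}
\end{theorem}
\begin{proof}
If $x_1=x_0$, all iterates equal a minimizer.
Otherwise $L_0\ge\mu$ and $c_1\ge\mu$, and induction gives $\mu_k\ge\mu/2$ for $k\ge1$.
Let $h_k=\frac12\|x_k-x^*\|^2$. For $k\ge1$ and a shift $\tau\ge0$, define
\begin{gather*}
\delta_k=\frac{F(x_k)-F^*}{L_{k-1}},\qquad v_k=x_{k-1}+t_{k-1}(x_k-x_{k-1}),\\
\Phi_k=t_{k-1}^2(\delta_k-\tau)+\tfrac12\|v_k-x^*\|^2,\qquad M_k=\max(h_k,\Phi_k),
\end{gather*}
and put $M_0=h_0$.
Let $\beta_k=t_k/(t_{k-1}^2+t_k)$ and $\omega_k=t_k\beta_k$. By Lemma \ref{lem:seq}(i), both lie in $(0,1]$, and
\begin{gather}
y_k=x_k+\beta_k(v_k-x_k),\label{eq:y}\\
t_k(t_k-1)=(1-q_{k-1})\,\omega_kt_{k-1}^2=\omega_kt_{k-1}^2-(1-\omega_k)t_k .\label{eq:om}
\end{gather}
Let $\bar q\in\{0,\mu/(2\bar L)\}$.
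If $t_k\ge1$, apply Lemma \ref{lem:prox} at $z=(1-\alpha_k)x_k+\alpha_kx^*$ and multiply by $t_k^2/L_k$.
Convexity of $F$ and $L_k\ge L_{k-1}$ give
\begin{equation}\label{eq:key}
\Phi_{k+1}\le t_k(t_k-1)(\delta_k-\tau)-t_k\tau+\tfrac{1-\bar q}2\|(1-\omega_k)x_k+\omega_kv_k-x^*\|^2 .
\end{equation}

\emph{Proof of (i) and (ii).}
Assume $\tau\le\min_{1\le k\le N}\delta_k$, and let $k<N$.
Lemma \ref{lem:prox} at $z=x^*$ and \eqref{eq:y} give
\begin{equation}\label{eq:h}
\delta_{k+1}+h_{k+1}\le(1-\bar q)M_k .
\end{equation}
Since $v_1=x_1$, we get $M_1\le(1-\bar q)M_0-\tau$.

Let $k\ge1$. If $t_k\ge1$ and $\bar q\le q_{k-1}$, then \eqref{eq:om} and \eqref{eq:key} give $\Phi_{k+1}\le(1-\bar q)M_k-\tau$.
If $t_k<1$, then $v_{k+1}$ lies between $x_k$ and $x_{k+1}$, so
\[
\Phi_{k+1}\le t_k(\delta_{k+1}-\tau+h_{k+1})+(1-t_k)h_k .
\]
In both cases
\[
M_{k+1}\le\max\{(1-\bar q)M_k-\tau,\ h_k\}.
\]
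Taking $\bar q=0$ shows that $M_k$ is nonincreasing.
For either value of $\bar q$, we have $\bar q\le q_{k-1}$ when $k\ge2$, and $h_k\le(1-\bar q)M_{k-1}-\tau$ by \eqref{eq:h}.
Using $M_2\le M_1$ for $k=1$, we conclude that
\[
M_{k+1}\le(1-\bar q)M_{k-1}-\tau\qquad(1\le k<N).
\]
With $\bar q=0$ and $\tau=\min_k\delta_k$, this yields $0\le M_N\le R^2/2-N\tau/2$, which gives (i).
With $\bar q=\mu/(2\bar L)$ and $\tau=0$, it yields $M_{N-1}\le(1-\bar q)^{(N-1)/2}R^2/2$. Then \eqref{eq:h} gives (ii).

\emph{Proof of (iii).}
Now $t_k\ge1$ and $0\le\theta_{k+1}\le1-\alpha_k$ for all $k$.
Lemma \ref{lem:prox} at $z=x_k$ shows that $\delta_k+\frac12\|y_k-x_k\|^2$ is nonincreasing. So with $\tau=\delta_N$,
\begin{equation}\label{eq:en}
\delta_k-\tau+\tfrac12\|y_k-x_k\|^2\ge0\qquad(1\le k\le N).
\end{equation}
Since $y_1=x_1$, we have $\delta_1\ge\tau$ and $M_1\le M_0-\tau$.
For $1\le k<N$, expand the square in \eqref{eq:key} with $\bar q=0$ and use \eqref{eq:om}:
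\[
\Phi_{k+1}\le\omega_k\Phi_k+(1-\omega_k)h_k-t_k\tau-(1-\omega_k)t_k\Big[\delta_k-\tau+\tfrac{\beta_k}2\|v_k-x_k\|^2\Big].
\]
The bracket is nonnegative by \eqref{eq:y} and \eqref{eq:en}, so $\Phi_{k+1}\le M_k-t_k\tau$.
Next, $x_{k+1}=(1-\alpha_k)x_k+\alpha_kv_{k+1}$ gives
\[
h_{k+1}=(1-\alpha_k)h_k+\alpha_k\Phi_{k+1}-t_k\Big[\delta_{k+1}-\tau+\tfrac{1-\alpha_k}2\|x_{k+1}-x_k\|^2\Big].
\]
This bracket is nonnegative by \eqref{eq:en} and $\theta_{k+1}^2\le1-\alpha_k$, so $h_{k+1}\le M_k-\tau$.
Thus $0\le M_N\le R^2/2-N\tau$, which gives (iii).
\end{proof}

\begin{remark}
For any $L\ge1.34$, choose $j$ with $L/2<1.34\cdot2^j\le L$.
Corollary \ref{cor:lower} and Theorem \ref{thm:upper} then agree up to absolute constants, which appear in the exponent for the linear rate.
This gives the two exact orders stated in the abstract.
\end{remark}

\section{The lower bound extends to other estimators}\label{sec:general}

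One may hope to repair the method by a more cautious estimate of $\mu$.
This section shows that a whole family of such repairs fails. We take $g=0$.

\begin{definition}[curvature-driven method]\label{def:class}
Consider a method
\[
x_{k+1}=y_k-\nabla f(y_k)/L_k,\qquad y_{k+1}=x_{k+1}+\theta_{k+1}(x_{k+1}-x_k),
\]
with $y_0=x_0$ and $L_{-1}=1$, which keeps $L_k=L_{k-1}$ whenever that value passes \eqref{eq:test}.
Let $\theta_{k+1}$ be any deterministic function of $x_0$ and of $f(y_j),\nabla f(y_j),f(x_{j+1})$ for $j\le k$.
The method is \emph{curvature-driven with level} $b\in(0,1]$ if
\[
L_0=\dots=L_k=1\ \text{ and }\ c_1,\dots,c_k\ge b/30\quad\Longrightarrow\quad0\le\theta_{k+1}\le1-b .
\]
\end{definition}

For example, fix $\mu_0,\zeta\in(0,1]$ and use any estimates with
\[
\min\{\mu_0,\zeta c_1,\dots,\zeta c_k\}\le\mu_k\le L_k .
\]
Compute the momentum from \eqref{eq:alpha} with $\alpha_0=1$, or as $(1-\sqrt{q_k})/(1+\sqrt{q_k})$.
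The method is then curvature-driven with $b=\min(\mu_0,\zeta)/30$.
Indeed, the premise gives $q_j\ge b^2$ for $j\le k$, and for the first formula Lemma \ref{lem:seq}(iii) gives $\alpha_k\ge b$.

This covers averages with any weights, running minima, and fixed multiples of these, each capped at $L_k$.
It also covers the secant quotients $\|\nabla f(y_j)-\nabla f(y_{j-1})\|/\|y_j-y_{j-1}\|$ used in \cite{CLW,MM}, since they are at least $c_j/2$.

We use the interpolation theorem of Taylor, Hendrickx and Glineur \cite[Theorem 4]{THG}.
It states that finitely many triples $(z_i,g_i,f_i)$ are the points, gradients and values of a convex $\Lambda$-smooth function if and only if
\begin{equation}\label{eq:THG}
f_i-f_j-\langle g_j,z_i-z_j\rangle\ge\|g_i-g_j\|^2/(2\Lambda)\qquad\text{for all }i,j .
\end{equation}

\begin{theorem}[curvature-driven methods do not accelerate]\label{thm:general}
Fix a curvature-driven method with level $b$, and let $N\ge1$, $L=37/b$ and $\mu=b/(200N)$.
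There are an $L$-smooth, $\mu$-strongly convex function $f$ on $\RR^{2N+4}$ and a point $x_0$ such that, for all $k\le N$,
\[
f(x_k)-f^*\ge\tfrac12\big(f(x_0)-f^*\big),\qquad
f(x_k)-f^*\ge\frac{b^2}{29600}\,\frac{L\|x_0-x^*\|^2}N .
\]
In particular, halving the gap takes more than $N=(b^2/7400)\,L/\mu$ iterations.
\end{theorem}
\begin{proof}
We first build an instance for any given $\theta_1,\dots,\theta_N\in[0,1-b]$, with $\theta_0=0$.

\emph{Step 1: the trajectory.}
Put $r_0=\nu_0=0$, $r_{k+1}=1+\theta_kr_k$ and $\nu_{k+1}=(1+\theta_k^2\nu_k^2)^{1/2}$.
Induction, using $r_{k+1}^2=\theta_k^2r_k^2+2r_{k+1}-1$, gives
\[
1\le\nu_k^2\le r_k\le1/b,\qquad r_k^2\le2\nu_k^2/b\qquad(k\ge1).
\]
Let $a_1,\dots,a_{N+1},e_0,\dots,e_{N+1}$ be an orthonormal basis of $\RR^{2N+3}$.
Define $X_k=e_k+\sum_{j=1}^k\nu_ja_j$. For $0\le k\le N$, let $Y_k=X_k+\theta_k(X_k-X_{k-1})$ and
\[
G_k=Y_k-X_{k+1}=\theta_k\nu_ka_k-\nu_{k+1}a_{k+1}+(1+\theta_k)e_k-\theta_ke_{k-1}-e_{k+1}.
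\]
Terms multiplied by $\theta_0$ are absent.
Then $\|X_k\|^2,\|Y_k\|^2\le9N/b$ and $\|G_k\|^2\le7/b$.

Let $\ell_j(X)=\langle G_j,X-X_j\rangle$. For $j\ne k$, the formula for $G_j$ gives
\[
\ell_j(X_k)\le-1,\qquad\langle G_j,X_k-X_{k-1}\rangle\le1\le\langle G_k,X_k-X_{k-1}\rangle ,
\]
the latter for $k\ge1$.
Hence $\ell_k-\ell_j\ge1$ at both $X_k$ and $Y_k$. Also,
\begin{equation}\label{eq:lk}
-\ell_k(X_{k+1})=\nu_{k+1}^2+2+\theta_k=\tfrac12\|G_k\|^2+\tfrac32-\theta_k^2 .
\end{equation}
In particular $(\ell_k-\ell_{k-1})(Y_k)\ge\nu_k^2+2$.

\emph{Step 2: the function.}
Put $\tilde G_j=G_j-\mu Y_j$ and $\tilde\ell_j(X)=\langle\tilde G_j,X-X_j\rangle$.
Then $\|\tilde G_j\|\le3/\sqrt b$, and $|\tilde\ell_j-\ell_j|\le18\mu N/b=0.09$ at every $X_k$ and $Y_k$ with $k\le N$.
Consider the triples $(P,\tilde G_k,\tilde\ell_k(P))$ with $P\in\{X_k,Y_k\}$ and $0\le k\le N$.
They satisfy \eqref{eq:THG} with $\Lambda=36/b$.
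Indeed, for equal $k$ both sides vanish, and otherwise the left side exceeds $1/2$ while the right side is at most $1/2$.
Let $\varphi$ interpolate them, and set
\[
f(p,X)=\tfrac\mu2p^2+\tfrac\mu2\|X\|^2+\varphi(X),\qquad x_0=(2/\mu,X_0).
\]
The $X$-gradient of $f$ at $Y_k$ is $G_k$.
With step $1$ and the given momenta, the iterates are therefore $x_k=(p_k,X_k)$ and $y_k=(\hat p_k,Y_k)$, where
$p_k-p_{k+1}=\mu\hat p_k+\theta_k(p_{k-1}-p_k)$. Induction gives, for $k\le N$,
\[
0\le p_k-p_{k+1}\le2r_{k+1},\qquad1.98\le\mu\hat p_k\le\mu p_k\le2,
\]
and $0\le\hat p_{k-1}-\hat p_k\le4r_k$ when $k\ge1$.

\emph{Step 3: the test and the curvatures.}
For $k<N$, \eqref{eq:lk} gives $D_\varphi(X_{k+1},Y_k)=-\tilde\ell_k(X_{k+1})\le\frac12\|G_k\|^2+1.59$.
The test \eqref{eq:test} thus passes with $L_k=1$, because
\[
1.59+\tfrac\mu2\|G_k\|^2\le1.61<\tfrac{1-\mu}2(\mu\hat p_k)^2 .
\]
For $1\le k\le N$ we have $D_f(y_k,y_{k-1})\ge(\tilde\ell_k-\tilde\ell_{k-1})(Y_k)\ge\nu_k^2$ and
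\[
\|y_k-y_{k-1}\|^2\le16r_k^2+5\nu_k^2+14\le51\nu_k^2/b .
\]
Hence $c_k\ge b/30$.

\emph{Step 4: matching the method.}
The data $f(y_j),\nabla f(y_j),f(x_{j+1})$ for $j\le k$ are explicit and depend only on $\theta_0,\dots,\theta_k$. Here we use $\varphi(X_{j+1})=0$.
Given $\theta_0,\dots,\theta_k$ with $k<N$, these data come from an instance as above, obtained by completing the sequence with zeros.
By Step 3 and Definition \ref{def:class}, the method answers with some $\theta_{k+1}\in[0,1-b]$.
This defines the whole sequence recursively, and on the resulting instance the method generates the prescribed iterates.

Finally, $\|\nabla f(x_0)\|^2=4+\|G_0\|^2=7$. Strong convexity gives $f(x_0)-f^*\le3.5/\mu$ and $\|x_0-x^*\|^2\le7/\mu^2$.
On the other hand, $f(x_k)-f^*\ge\frac\mu2p_k^2\ge1.96/\mu$. Both claims follow.
\end{proof}

\section{Discussions}\label{sec:disc}

In the worst case, the parameter-free algorithm of \cite{LW} improves on proximal gradient descent by at most a constant factor in the number of iterations.
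Restricting it to unconstrained quadratics in the plane does not change this.

The cause is that the test \eqref{eq:test} certifies descent but not stability.
The descent gained along a flat direction pays for an oscillation in a stiff one, and a local estimator reads that oscillation as strong convexity.
Theorem \ref{thm:general} shows that a global accelerated guarantee requires either a different line search or a momentum rule outside Definition \ref{def:class}, such as one based on progress tests \cite{SCAA,ELE}.

We have not optimized the constants in Theorem \ref{thm:lock}.
The orbit \eqref{eq:orbit} suggests that the trap occurs for a wider range of $L$ and at moderate condition numbers, but we have not proved this.
We also leave open the last-iterate bound $O(\bar LR^2/N)$ without the safeguard, and the case of line searches that periodically try to lower $L_k$.

\end{document}
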